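\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathsf{Gap}}
\newcommand{\prox}{\mathsf{prox}}
\newcommand{\Sel}{\mathsf{Select}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Differentially Private Stochastic Optimization:\\
Short Proofs in Convex and Non-Convex Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassily, Guzm\'an and Menart (2021) proved accuracy and running time guarantees for
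private stochastic optimization of non-smooth generalized linear losses, smooth
non-convex losses, and weakly convex losses. We give short proofs of these guarantees,
using simpler algorithms. For generalized linear losses, one difference quotient
replaces the Moreau envelope and its approximation by bisection. For smooth losses, one
argument with a constant step size covers both the polyhedral and the $\ell_p$ settings.
For weakly convex losses, it is enough to halve the distance to each proximal point, so
no optimal private convex solver is needed. The proofs also give somewhat more. Both
algorithms for generalized linear losses run in linear time, which answers a question of
those authors, and the privacy term in the smooth polyhedral setting improves from
$(n\varepsilon)^{-1/3}$ to $(n\varepsilon)^{-2/5}$.
\end{abstract}

\section{Introduction}

In differentially private stochastic optimization, an algorithm receives $n$ independent
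samples and must optimize the expected loss while revealing little about any one sample.
The problem is well understood for smooth convex losses. Bassily, Guzm\'an and Menart
\cite{BGM21} showed what can be done when smoothness, convexity, or both are dropped.

Their main result consists of five guarantees, collected in their Table~1. The proofs
use an inexact proximal oracle, Rademacher complexity, two separate analyses of a
momentum estimator with varying step and batch sizes, and, as a black box, an optimal
private algorithm for non-smooth strongly convex problems. We prove all five guarantees
without these tools. We take from the literature only the basic rules of concentrated
differential privacy, the textbook regret bound for follow-the-regularized-leader, and
two standard inequalities for $\ell_p$ norms.

\subsection{Our Results}

We read each guarantee as the abstract of \cite{BGM21} states it: there is an
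$(\varepsilon,\delta)$-differentially private algorithm with a given accuracy and running
time. Running time counts evaluations of a loss or of its (sub)gradient. Throughout,
\[
0<\delta\le\tfrac12,\qquad 0<\varepsilon\le 2\log(1/\delta),\qquad
\mu=\frac{\varepsilon}{2\sqrt{\log(1/\delta)}}.
\]
Table~\ref{tab} compares the bounds. Up to absolute constants, ours are at least as
strong, including in the parameters that the table suppresses. In the two polyhedral rows
this comparison uses $\mu=O(\log n)$. The only range of privacy parameters specified in
\cite{BGM21}, in their Algorithm~2, is $\mu\le1/2$.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{2}
\begin{tabular}{|l|c|c|c|c|}
\hline
Setting & Rate in \cite{BGM21} & Thm. & Rate here & Thm.\\
\hline\hline
GLL, $\ell_2$ & $\frac1{\sqrt n}+\frac{\sqrt d}{\mu n}$ & 6 &
$\frac1{\sqrt n}+\frac{\sqrt d}{\mu n}$ & \ref{thm:l2}\\
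\hline
GLL, polyhedral & $\sqrt{\frac{\log d}{n}}+\sqrt{\frac{\log J\log n}{\mu n}}$ & 9 &
$\sqrt{\frac{\log J}{n}}+\sqrt{\frac{\log J}{\mu n}}$ & \ref{thm:l1}\\
\hline
Smooth, polyhedral & $\big(\frac{\log^2J\log^2n}{\mu n}\big)^{1/3}$ & 10, 11 &
$\big(\frac{\log J}{n}\big)^{1/3}+\big(\frac{\log J}{\mu n}\big)^{2/5}$ &
\ref{thm:smooth}\\
\hline
Smooth, $\ell_p$ &
$\big(\frac{\kappa^2\log^2 n}{n}\big)^{1/3}
+\kappa^{2/3}\big(\frac{\sqrt{\tilde\kappa d}\log^2n}{\mu n}\big)^{2/5}$ & 13, 14 &
$\big(\frac{\kappa}{n}\big)^{1/3}+\big(\frac{\sqrt{\kappa d}}{\mu n}\big)^{2/5}$ &
\ref{thm:smooth}\\
\hline
Weakly convex, $\ell_p$ &
$\big(\frac{\kappa}{n}\big)^{1/4}+\big(\frac{\kappa\sqrt{\tilde\kappa d}}{\mu n}\big)^{1/3}$
& 20 &
$\big(\frac{\kappa}{n}\big)^{1/4}+\big(\frac{\kappa\sqrt{d}}{\mu n}\big)^{1/3}$ &
\ref{thm:weak}\\
\hline
\end{tabular}
\caption{Excess risk (rows 1--2), stationarity gap (rows 3--4), and distance to the
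proximal point (row 5). The dimension is $d$, the number of vertices is $J$,
$\kappa=\min\{\frac1{p-1},\log d\}$, and $\tilde\kappa=1+\log d\cdot\mathbf 1(p<2)$.
Our algorithms take time $O(n)$ in rows 1--4, and
$\min\{n^{3/2},n^2\varepsilon/\sqrt d\}$ in row 5.}
\label{tab}
\end{table}

\medskip\noindent{\bf Convex generalized linear losses (GLLs).}
A difference quotient of the scalar loss is the \emph{exact} derivative of a smoothed
loss. There is then no proximal problem to solve, and no oracle error to carry through
the privacy and accuracy proofs. In the $\ell_2$ setting we keep the phased scheme of
\cite{FKT20} and prove it in full. The running time drops from $O(n\log n)$ to $O(n)$,
and the unconstrained result \cite[Theorem~7]{BGM21} follows from the same proof. In the
$\ell_1$ setting we draw the Frank--Wolfe vertices from exponential weights. The regret
bound controls the population risk directly, with no generalization argument. This
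algorithm also takes linear time; speeding up the $\ell_1$ case was left open in
\cite[Section~1.1]{BGM21}.

\medskip\noindent{\bf Non-convex smooth losses.}
We run $K$ epochs of $K$ steps, each of size $1/K$. Every gradient estimate is then a sum
of at most $2m$ terms, one per sample, each of norm $O(1/m)$. This one observation bounds
both its sensitivity and its error, with no recursion to solve.

\medskip\noindent{\bf Weakly convex losses.}
The proof in \cite{BGM21} tracks the risk, and so it needs each proximal subproblem
solved to optimal accuracy in function value. We track the Moreau envelope of the risk.
It then suffices to get halfway to the proximal point, which one run of noisy mirror
descent does.

\subsection{Related Work}

The closest work is \cite{BGM21} itself, and we know of no later, shorter proof of its
guarantees. The ingredients below are known. Our contribution is the way they are
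combined.

Smoothing by convolution is classical. That a difference quotient differentiates an
averaged function is the starting point of \cite{FKM05}, and convolution has been used in
private optimization in \cite{KLL21,ZZW24,CC25}. The phases and the telescoping sum in
Section~\ref{sec:l2} are due to Feldman, Koren and Talwar \cite{FKT20}, and stability
through nonexpansive steps is from \cite{HRS16}.

Private Frank--Wolfe methods begin with \cite{TTZ15}. That sampling from exponential
weights is private \cite{MT07} was exploited in \cite{HRU13}. The nearest relative of
Section~\ref{sec:l1} is the work of Gonz\'alez, Guzm\'an and Paquette \cite{GGP24}, who
combine such sampling with the online-to-batch conversion of \cite{Cut19}. They control
the bias caused by sampling with Maurey-type lemmas, and obtain a privacy term of order
$(n\varepsilon)^{-2/5}$ for smooth convex losses. We take the sampled vertices themselves
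as the Frank--Wolfe directions, so there is no bias to control.

The estimator in Section~\ref{sec:smooth} is SPIDER \cite{FLLZ18}, which was combined with
Frank--Wolfe steps in \cite{YSC19}. Tree-based private versions appear in
\cite{AFKT21,ABG23}. The latter paper obtains a better privacy term for a different
problem, namely making the gradient small in unconstrained Euclidean space.

In Section~\ref{sec:weak}, the outer loop comes from \cite{DG19}, as it does in
\cite{BGM21}. The use of the envelope as a potential is due to Davis and Drusvyatskiy
\cite{DD19}, and the stability argument is from \cite{BE02,SSSS09}.

\section{Preliminaries}

\paragraph{Stochastic Optimization.}
The set $\cW\subseteq\R^d$ is closed and convex. Unless stated otherwise, its diameter is
at most $D$ in a norm $\|\cdot\|$, whose dual is $\|\cdot\|_*$. Accuracy statements assume
that $z_1,\dots,z_n$ are i.i.d.\ from $\cD$, and concern $F(w)=\E_{z\sim\cD}f(w,z)$. A
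sample is \emph{fresh} if the algorithm has not yet used it. We assume $n\ge2$, and read
$\log d$ and $\log J$ as $1$ when they are smaller than $1$. The notation $O(\cdot)$ hides
only absolute constants.

\paragraph{Normed Spaces.}
In the \emph{$\ell_p$ setting}, $1\le p\le2$, the norm is $\|\cdot\|_p$, the conjugate
exponent is $q$, and $\kappa=\min\{1/(p-1),\log d\}$. In the \emph{polyhedral setting},
$\cW$ and the unit ball are polytopes with at most $J$ vertices, and $\kappa=\log J$. In
both settings, every martingale difference sequence satisfies \cite{JN08}
\begin{equation}\label{eq:mart}
\E\Big\|\sum_i\zeta_i\Big\|_*^2\le O(\kappa)\sum_i\E\|\zeta_i\|_*^2 .
\end{equation}
For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect
to $\|\cdot\|_p$ \cite{BCL94}. We also use the following regret bound, valid in any norm.

\begin{lem}[{\cite[Theorem~2.11]{Sha12}}]\label{lem:regret}
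Let $\psi\ge0$ be continuous and $\sigma$-strongly convex on a compact convex set $U$.
Given $\gamma>0$ and vectors $g_1,\dots,g_K$, let
$u_k=\argmin_{u\in U}\{\gamma\sum_{j<k}\ip{g_j}{u}+\psi(u)\}$. Then for all $u\in U$,
\[
\sum_{k=1}^K\ip{g_k}{u_k-u}\le\frac{\psi(u)}{\gamma}
+\frac{\gamma}{\sigma}\sum_{k=1}^K\|g_k\|_*^2 .
\]
\end{lem}

\paragraph{Differential Privacy.}
Call an algorithm \emph{$\nu$-private} if it is $(\nu^2/2)$-zCDP. That is, on datasets
that differ in one sample, its output distributions have R\'enyi divergence of order $a$
at most $a\nu^2/2$, for all $a>1$. We use the following facts from \cite{BS16}.
\begin{itemize}
\item A $(\nu,0)$-differentially private algorithm is $\nu$-private. So is the addition of
$\cN(0,(\Delta/\nu)^2I)$ to a vector of $\ell_2$-sensitivity $\Delta$.
\item An adaptive composition of $K$ algorithms, each $\nu$-private, is
$\nu\sqrt K$-private. Post-processing preserves privacy.
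\item A $\mu$-private algorithm is
$(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-differentially private.
\end{itemize}
By the last fact, for our value of $\mu$, every $\mu$-private algorithm is
$(\varepsilon,\delta)$-differentially private. If an algorithm works in stages that use
disjoint samples and communicate only through their outputs, it suffices to show that each
stage is $\mu$-private.

For a polytope $\cW$ with vertex set $\cV$ and a vector $\phi$, let $\pi_\phi$ be the
distribution on $\cV$ proportional to $e^{-\ip{\phi}{v}}$. Since
$1/\pi_\phi(v)=\sum_{v'\in\cV}e^{\ip{\phi}{v-v'}}$, we have
\begin{equation}\label{eq:gibbs}
\pi_\phi(v)\le e^{D\|\phi-\phi'\|_*}\,\pi_{\phi'}(v).
\end{equation}
The next lemma records the usual guarantees of the Gaussian and exponential mechanisms.

\begin{lem}\label{lem:mech}
Let $g$ be a data-dependent vector of sensitivity at most $\Delta$ in $\|\cdot\|_*$, and
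let $\nu>0$.
\begin{itemize}
\item[(a)] In the $\ell_p$ setting, let $\xi\sim\cN(0,\sigma^2I)$ with
$\sigma=d^{1/2-1/q}\Delta/\nu$. Then $g+\xi$ is $\nu$-private, and
$\E\|\xi\|_q^2=O(\kappa d\Delta^2/\nu^2)$.
\item[(b)] Let $c=\sqrt{\kappa d}$ in the $\ell_p$ setting and $c=\log J$ in the
polyhedral setting. There is a $\nu$-private procedure $\Sel(g,\Delta,\nu)$ that returns
$v\in\cW$ with $\E\ip gv-\min_{u\in\cW}\ip gu=O(cD\Delta/\nu)$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Privacy follows from $\|\cdot\|_2\le d^{1/2-1/q}\|\cdot\|_q$. Let
$s=\kappa+1=\min\{q,1+\log d\}$. Gaussian moments give
$\E\|\xi\|_q^2\le(\E\|\xi\|_s^s)^{2/s}=O(s\,d^{2/s}\sigma^2)$, and
$d^{2/s}\le e^2d^{2/q}$.

(b) In the $\ell_p$ setting, minimize $\ip{g+\xi}{\cdot}$ over $\cW$; the error is at most
$D\|\xi\|_q$. In the polyhedral setting, draw $v\sim\pi_\phi$ with $\phi=\nu g/(D\Delta)$,
which is $\nu$-private by \eqref{eq:gibbs}. The distribution $\pi_\phi$ minimizes
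$\E\ip\phi v$ minus entropy, so $\E\ip\phi v\le\min_u\ip\phi u+\log J$.
\end{proof}

\section{Algorithms for Convex Generalized Linear Losses}\label{sec:gll}

\begin{defn}
A loss is a \emph{convex GLL} with parameters $L_0,R$ if
$f(w,(x,y))=\ell^{(y)}(\ip wx)$, where $\|x\|_*\le R$ and each $\ell^{(y)}:\R\to\R$ is
convex and $L_0$-Lipschitz. We write $G=L_0R$.
\end{defn}

\subsection{Smoothing by a Difference Quotient}

Fix $z=(x,y)$ and write $\ell=\ell^{(y)}$. For $s>0$, put $r=sR$ and
$f_s(w,z)=\frac1{2r}\int_{-r}^{r}\ell(\ip wx+t)\,dt$. Then
\[
\nabla f_s(w,z)=h(\ip wx)\,x,\qquad\text{where}\quad
h(t)=\frac{\ell(t+r)-\ell(t-r)}{2r}.
\]
Thus two evaluations of $\ell$ give the exact gradient.

\begin{lem}\label{lem:smoothing}
The function $f_s(\cdot,z)$ is convex, $G$-Lipschitz and $(G/s)$-smooth, and
$f\le f_s\le f+Gs/2$. In the $\ell_2$ setting with $s=\eta G$, the map
$w\mapsto w-\eta\nabla f_s(w,z)$ is nonexpansive.
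\end{lem}
\begin{proof}
The function $h$ is nondecreasing, bounded by $L_0$ in absolute value, and
$(L_0/r)$-Lipschitz. This gives the first three claims. Jensen's inequality gives
$f\le f_s$, and the Lipschitz property of $\ell$ gives $f_s\le f+L_0r/2$.

If $s=\eta G$, then $L_0/r=1/(\eta R^2)$. So $a=h(\ip wx)-h(\ip{w'}x)$ satisfies
$a\ip{w-w'}{x}\ge\eta R^2a^2$, and
\[
\|w-w'-\eta ax\|_2^2\le\|w-w'\|_2^2-2\eta^2R^2a^2+\eta^2R^2a^2\le\|w-w'\|_2^2.\qedhere
\]
\end{proof}

\subsection{Linear Time in the $\ell_2$ Setting}\label{sec:l2}

Let $\Pi$ be the Euclidean projection onto $\cW$.

\begin{algorithm}[H]
\caption{Phased SGD with Difference Quotients}\label{alg:l2}
\begin{algorithmic}[1]
\REQUIRE Initial point $w_0\in\cW$, step size $\eta$
\FOR{$k=1$ to $K=\lfloor\log_2n\rfloor$}
\STATE Let $n_k=2^{K-k}$, $\eta_k=\eta/4^k$, $s=\eta_kG$ and $u_1=w_{k-1}$
\STATE For $t=1,\dots,n_k$, take a fresh sample $z$ and let
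$u_{t+1}=\Pi(u_t-\eta_k\nabla f_s(u_t,z))$
\STATE Let $\bar u_k=\frac1{n_k}\sum_{t=1}^{n_k}u_t$ and $w_k=\Pi(\bar u_k+\xi_k)$, where
$\xi_k\sim\cN(0,(2\eta_kG/\mu)^2I)$
\ENDFOR
\STATE Output $w_{K-1}$, which equals $\bar u_K$ because $n_K=1$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:l2}
For a convex GLL in the $\ell_2$ setting, Algorithm~\ref{alg:l2} is $\mu$-private and
makes at most $2n$ evaluations. With $\eta=\frac DG\min\{1/\sqrt n,\mu/\sqrt d\}$, its
expected excess risk is
\[
O\Big(GD\Big(\frac1{\sqrt n}+\frac{\sqrt d}{\mu n}\Big)\Big).
\]
If $\cW=\R^d$ and $\theta\ge\E\operatorname{rank}(\sum_ix_ix_i^\top)$, then with
$\eta=\frac1G\min\{1/\sqrt n,\mu/\sqrt\theta\}$ its expected risk exceeds that of any
$u\in\R^d$ by
$O\big(G(1+\|w_0-u\|_2^2)\big(\frac1{\sqrt n}+\frac{\sqrt\theta}{\mu n}\big)\big)$.
\end{thm}
\begin{proof}
The phases use $2^K-1\le n$ samples. Changing a sample of phase $k$ moves the next iterate
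by at most $2\eta_kG$. By Lemma~\ref{lem:smoothing}, the remaining steps of the phase do
not increase this distance. So $\bar u_k$ has sensitivity $2\eta_kG$, and each phase is
$\mu$-private.

Consider a step of phase $k$, with sample $z$ and gradient $g=\nabla f_s(u_t,z)$. For any
$v\in\cW$, Lemma~\ref{lem:smoothing} and the expansion of $\|u_t-\eta_kg-v\|_2^2$ give
\begin{equation}\label{eq:sgd}
f(u_t,z)-f(v,z)\le\ip{g}{u_t-v}+\frac{\eta_kG^2}2
\le\frac{\|u_t-v\|_2^2-\|u_{t+1}-v\|_2^2}{2\eta_k}+\eta_kG^2 .
\end{equation}
Fix $u\in\cW$, set $\bar u_0=u$, and take $v=\bar u_{k-1}$. Both $u_t$ and $v$ are
independent of $z$. Averaging over the phase and using the convexity of $F$, we get
\[
\E[F(\bar u_k)-F(\bar u_{k-1})]
\le\frac{\E\|w_{k-1}-\bar u_{k-1}\|_2^2}{2\eta_kn_k}+\eta_kG^2 .
\]
For $k\ge2$ the numerator is at most $\E\|\xi_{k-1}\|_2^2=64d\eta_k^2G^2/\mu^2$. Since
$n_k\ge n/2^{k+1}$, summing over $k$ gives
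\[
\E F(\bar u_K)-F(u)\le\frac{8\|w_0-u\|_2^2}{\eta n}
+\eta G^2\Big(\frac13+\frac{32d}{\mu^2n}\Big).
\]
Substituting $\eta$ proves the first bound.

If $\cW=\R^d$, let $P$ be the orthogonal projection onto the span of the feature vectors
of phase $k$. Since $Pg=g$, inequality \eqref{eq:sgd} also holds with $\|P\cdot\|_2$ in
place of $\|\cdot\|_2$. As $P$ is independent of $\xi_{k-1}$ and
$\E\operatorname{rank}P\le\theta$, the last display holds with $\theta$ in place of $d$.
\end{proof}

\subsection{Linear Time in the $\ell_1$ Setting}\label{sec:l1}

Now let $\cW$ be a polytope with a set $\cV$ of $J$ vertices. The norm may be
$\|\cdot\|_1$ or any other. The algorithm updates exponential weights after every sample,
but releases only one vertex per batch, drawn at a random time within the batch. Its
parameters are
\[
T=\min\Big\{n,\Big\lceil\frac{\mu n}{\log J}\Big\rceil\Big\},\quad
b=\Big\lfloor\frac nT\Big\rfloor,\quad s=\frac D{\sqrt T},\quad
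\lambda=\min\Big\{\frac{\mu}{2\sqrt T},\sqrt{\frac{\log J}n}\Big\},\quad
\gamma=\frac{\lambda}{TGD}.
\]

\begin{algorithm}[H]
\caption{Frank--Wolfe with Exponential Weights}\label{alg:l1}
\begin{algorithmic}[1]
\STATE Choose any $w_0\in\cW$, and let $\phi_1=0$
\FOR{$t=1$ to $T$}
\STATE For $i\in I_t=\{(t-1)b+1,\dots,tb\}$, let $g_i=t\,\nabla f_s(w_{t-1},z_i)$ and
$\phi_{i+1}=\phi_i+\gamma g_i$
\STATE Draw $i$ uniformly from $I_t$, and then draw $v_t\sim\pi_{\phi_i}$
\STATE Let $w_t=w_{t-1}+\frac2{t+1}(v_t-w_{t-1})$
\ENDFOR
\STATE Output $w_T$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:l1}
For a convex GLL, Algorithm~\ref{alg:l1} is $\mu$-private, makes at most $2n$
evaluations, and has expected excess risk
\[
O\Big(GD\Big(\sqrt{\frac{\log J}{n}}+\sqrt{\frac{\log J}{\mu n}}\Big)\Big).
\]
\end{thm}
\begin{proof}
Given $v_1,\dots,v_{t-1}$, changing one sample changes at most one of
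$g_1,\dots,g_{tb}$, so it moves each $\phi_i$ by at most $2\gamma TG=2\lambda/D$. By
\eqref{eq:gibbs}, the draw of $v_t$ is $2\lambda$-private. Privacy follows since
$2\lambda\sqrt T\le\mu$.

Fix $u\in\cW$, and let $H=\E_zf_s(\cdot,z)$ and $e_t=H(w_t)-H(u)$. By the smoothness and
convexity of $H$,
\[
e_t\le\frac{t-1}{t+1}\,e_{t-1}+\frac2{t+1}\ip{\nabla H(w_{t-1})}{v_t-u}
+\frac{2GD^2}{s(t+1)^2}.
\]
Multiplying by $t(t+1)/2$ and summing gives
\begin{equation}\label{eq:fw}
\frac{T(T+1)}2\,e_T\le\sum_{t=1}^Tt\,\ip{\nabla H(w_{t-1})}{v_t-u}+\frac{TGD^2}s .
\end{equation}
Let $\bar v_i$ be the mean of $\pi_{\phi_i}$. Given the data and the earlier draws, $v_t$
has mean $\frac1b\sum_{i\in I_t}\bar v_i$. For $i\in I_t$, the sample $z_i$ is independent
of $(w_{t-1},\bar v_i)$. So the sum in \eqref{eq:fw} has the same expectation as
$\frac1b\sum_{i\le bT}\ip{g_i}{\bar v_i-u}$.

Apply Lemma~\ref{lem:regret} on the probability simplex over $\cV$, with loss vectors
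$(\ip{g_i}{v-u})_{v\in\cV}$ and with $\psi$ equal to $\log J$ minus entropy. This $\psi$
is $1$-strongly convex in $\ell_1$, the iterates are the $\pi_{\phi_i}$, and a
distribution with mean $u$ has zero loss. Hence
\[
\sum_{i\le bT}\ip{g_i}{\bar v_i-u}\le\frac{\log J}\gamma+\gamma bT(TGD)^2
=TGD\Big(\frac{\log J}{\lambda}+\lambda bT\Big).
\]
Using $bT\ge n/2$ and Lemma~\ref{lem:smoothing}, we conclude that
\[
\E F(w_T)-F(u)\le\E e_T+\frac{Gs}2
\le GD\Big(\frac{4\log J}{\lambda n}+2\lambda+\frac{5}{2\sqrt T}\Big).
\]
If $\mu n<\log J$ the claimed bound is trivial. Otherwise $T\le2\mu n/\log J$, and
substituting $\lambda$ and $T$ proves it.
\end{proof}

\section{Algorithm for Smooth Non-convex Losses}\label{sec:smooth}

Assume that $\|\nabla f(w,z)\|_*\le L_0$ and
$\|\nabla f(w,z)-\nabla f(v,z)\|_*\le L_1\|w-v\|$ for all $w,v\in\cW$ and all $z$. The
accuracy measure is $\gap(w)=\max_{v\in\cW}\ip{\nabla F(w)}{w-v}$. We treat the polyhedral
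and $\ell_p$ settings together. With $c$ as in Lemma~\ref{lem:mech}, let
\[
L=L_0+L_1D,\qquad
\alpha=\Big(\frac\kappa n\Big)^{1/3}+\Big(\frac c{\mu n}\Big)^{2/5}.
\]
If $\alpha>1/2$, the algorithm outputs any fixed point, whose gap is at most
$LD\le2\alpha LD$. Otherwise let
\[
K=\lfloor1/\alpha\rfloor,\qquad b=\lfloor n/(2K^2)\rfloor,\qquad m=Kb .
\]
Then $2K^2\le K^3\le n$, so $b\ge1$ and $m\ge n/(4K)$.

\begin{algorithm}[H]
\caption{Private SPIDER Frank--Wolfe with a Constant Step}\label{alg:smooth}
\begin{algorithmic}[1]
\STATE Choose any $w_0\in\cW$
\FOR{$t=0$ to $K^2-1$}
\IF{$K$ divides $t$}
\STATE Begin a new epoch: $g_t=\frac1m\sum_z\nabla f(w_t,z)$, summed over $m$ fresh samples
\ELSE
\STATE $g_t=g_{t-1}+\frac1b\sum_z\big(\nabla f(w_t,z)-\nabla f(w_{t-1},z)\big)$, summed
over $b$ fresh samples
\ENDIF
\STATE Let $v_t=\Sel(g_t,\,2L/m,\,\mu/\sqrt K)$ and $w_{t+1}=w_t+(v_t-w_t)/K$
\ENDFOR
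\STATE Output $\bar w$, drawn uniformly from $w_0,\dots,w_{K^2-1}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:smooth}
In both the polyhedral and the $\ell_p$ settings, Algorithm~\ref{alg:smooth} is
$\mu$-private, makes at most $2n$ gradient evaluations, and satisfies
$\E\,\gap(\bar w)=O\big(D(L_0+L_1D)\,\alpha\big)$.
\end{thm}
\begin{proof}
Each of the $K$ epochs uses fewer than $2m$ samples, and $2mK\le n$. The vector $g_t$ is a
sum with one term for each sample used so far in its epoch. Every term has dual norm at
most $L/m$, since it is bounded either by $L_0/m$ or by $L_1(D/K)/b=L_1D/m$.

Given the earlier iterates, $g_t$ therefore has sensitivity at most $2L/m$. The $K$
selections of an epoch are together $\mu$-private, which proves privacy.

The conditional means of the terms of $g_t$ telescope to $\nabla F(w_t)$. So
$g_t-\nabla F(w_t)$ is a sum of at most $2m$ martingale differences, each of norm at most
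$2L/m$. By \eqref{eq:mart}, $\E\|g_t-\nabla F(w_t)\|_*=O(L\sqrt{\kappa/m})$.

Let $v_t^*$ attain the maximum in $\gap(w_t)$. By smoothness,
\begin{align*}
K\big(F(w_{t+1})-F(w_t)\big)&\le\ip{\nabla F(w_t)}{v_t-w_t}+\frac{L_1D^2}{2K}\\
&\le-\gap(w_t)+D\|\nabla F(w_t)-g_t\|_*+\ip{g_t}{v_t-v_t^*}+\frac{L_1D^2}{2K}.
\end{align*}
Average over the $K^2$ steps, noting that $F$ varies by at most $L_0D$ on $\cW$. With
Lemma~\ref{lem:mech}(b) and $m\ge n/(4K)$, this gives
\[
\E\,\gap(\bar w)=O(LD)\Big(\frac1K+\sqrt{\frac{\kappa K}n}+\frac{cK^{3/2}}{\mu n}\Big).
\]
Since $1/(2\alpha)\le K\le1/\alpha$, each of the three terms is at most $2\alpha$.
\end{proof}

\section{Algorithm for Weakly Convex Losses}\label{sec:weak}

Consider the $\ell_p$ setting, $1\le p\le2$, with losses that are $L_0$-Lipschitz and
$\rho$-weakly convex. We write $\nabla f(w,z)$ for a subgradient, so that
$\|\nabla f(w,z)\|_*\le L_0$ and
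\[
f(v,z)\ge f(w,z)+\ip{\nabla f(w,z)}{v-w}-\frac\rho2\|v-w\|^2\qquad(v,w\in\cW).
\]
As in \cite{BGM21}, an exponent $p<1+1/\log d$ is first replaced by $1+1/\log d$. This
changes the norm by a factor of at most $e$, multiplies $L_0$ and $\rho$ by absolute
constants, and leaves $\kappa$ unchanged. We may therefore assume $p=1+1/\kappa$.

\subsection{Proximal Near Stationarity}

Let $\beta=2\rho\kappa$ and $\prox(w)=\argmin_{v\in\cW}\{F(v)+\frac\beta2\|v-w\|^2\}$. An
output $\bar w$ is \emph{$(\vartheta,\beta)$-proximal nearly stationary} \cite{BGM21} if
$\E\|\prox(\bar w)-\bar w\|\le\vartheta/\max\{1,\beta D\}$.

\begin{thm}\label{thm:weak}
There is a $\mu$-private algorithm that makes at most
$\min\{n^{3/2},n^2\varepsilon/\sqrt d\}$ subgradient evaluations and whose output
satisfies $\E\|\prox(\bar w)-\bar w\|^2=O(\tau^2)$, where
\[
\tau=2\Big(\frac{L_0^3D\kappa}{\rho^3n}\Big)^{1/4}
+2\Big(\frac{L_0^2D\kappa\sqrt d}{\rho^2\mu n}\Big)^{1/3}.
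\]
In particular, $\bar w$ is $(\vartheta,\beta)$-proximal nearly stationary with
$\vartheta=O(\max\{1,\beta D\}\,\tau)$.
\end{thm}

Replacing $f(w,z)$ by $\rho L_0^{-2}f(L_0w/\rho,z)$ multiplies all distances, including
$D$ and $\tau$, by $\rho/L_0$. So we assume from now on that $L_0=\rho=1$. The penalty
$\kappa\|\cdot-w\|^2$ is then $2$-strongly convex, and its sum with any average of losses
is $1$-strongly convex. The minimizer $v$ of such a sum satisfies
$\kappa\|v-w\|^2\le\|v-w\|$, by comparison with $w$. It therefore lies within distance
\[
\omega=\min\{D,1/\kappa\}
\]
of $w$. If $\tau>\omega$, any fixed point satisfies the theorem, so we assume
$\tau\le\omega$.

\subsection{Halving the Distance to the Proximal Point}

For a batch $B$, let $F_B$ be the average loss and $\nabla F_B$ the average subgradient.
Set
\[
N=\Big\lceil\frac{D\omega}{\tau^2}\Big\rceil,\qquad
m=\Big\lceil\frac1{\tau^2}+\frac{\kappa\sqrt d}{\mu\tau}\Big\rceil,\qquad
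K=\Big\lceil\frac\kappa{\tau^2}\Big\rceil,\qquad \gamma=\frac{8\kappa}K\le8\tau^2 .
\]
Each rounded quantity is at least $1$, so rounding at most doubles it.

\begin{algorithm}[H]
\caption{Restarted Noisy Mirror Descent}\label{alg:weak}
\begin{algorithmic}[1]
\STATE Choose any $w_1\in\cW$
\FOR{$r=1$ to $N$}
\STATE Take a batch $B$ of $m$ fresh samples
\STATE Let $\psi(u)=\kappa\|u-w_r\|^2$ and $U=\{u\in\cW:\|u-w_r\|\le\omega\}$
\FOR{$k=1$ to $K$}
\STATE $u_k=\argmin_{u\in U}\{\gamma\sum_{j<k}\ip{g_j}u+\psi(u)\}$
\STATE $g_k=\nabla F_B(u_k)+\nabla\psi(u_k)+\xi_k$, with $\xi_k$ as in
Lemma~\ref{lem:mech}(a) for $\Delta=2/m$, $\nu=\mu/\sqrt K$
\ENDFOR
\STATE $w_{r+1}=\frac1K\sum_{k=1}^Ku_k$
\ENDFOR
\STATE Output $\bar w$, drawn uniformly from $w_1,\dots,w_N$
\end{algorithmic}
\end{algorithm}

The accuracy analysis rests on the following estimate for one round.

\begin{lem}\label{lem:halve}
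Let $\hat w_r=\prox(w_r)$. Conditionally on the earlier rounds,
\[
\E\|w_{r+1}-\hat w_r\|^2\le\tfrac12\|w_r-\hat w_r\|^2+O(\tau^2).
\]
\end{lem}
\begin{proof}
Let $\Phi=F+\psi$ and $\Phi_B=F_B+\psi$, and let $\hat u\in U$ minimize $\Phi_B$ over
$\cW$. Replace one sample $z$ of $B$ by an independent copy, and let $\hat u'$ be the new
minimizer. Adding the strong convexity inequalities at the two minimizers gives
$\|\hat u-\hat u'\|^2\le\frac2m\|\hat u-\hat u'\|$. Since $\hat u'$ is distributed as
$\hat u$ and is independent of $z$, we get
$\E F(\hat u)=\E f(\hat u',z)\le\E f(\hat u,z)+2/m$. Averaging over $z\in B$ gives
$\E\Phi(\hat u)\le\E\Phi_B(\hat u)+2/m$, and so
\begin{equation}\label{eq:stab}
\tfrac12\E\|\hat u-\hat w_r\|^2\le\E[\Phi(\hat u)-\Phi(\hat w_r)]
\le\E[\Phi_B(\hat u)-\Phi_B(\hat w_r)]+\frac2m\le2\tau^2 .
\end{equation}

Given $B$ and the earlier noise, the mean of $g_k$ is a subgradient of $\Phi_B$ at $u_k$.
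Its dual norm is at most $1+2\kappa\omega\le3$. By Lemma~\ref{lem:mech}(a),
$\E\|\xi_k\|_*^2=O(\kappa dK/(\mu m)^2)=O(1)$. Strong convexity and
Lemma~\ref{lem:regret} now give
\begin{equation}\label{eq:inner}
\tfrac12\E\|w_{r+1}-\hat u\|^2\le\E[\Phi_B(w_{r+1})-\Phi_B(\hat u)]
\le\frac1K\sum_{k=1}^K\E\ip{g_k}{u_k-\hat u}
\le\tfrac18\E\|\hat u-w_r\|^2+O(\tau^2).
\end{equation}
Combining \eqref{eq:stab} and \eqref{eq:inner} through the triangle inequality for
$(\E\|\cdot\|^2)^{1/2}$, we obtain
\[
(\E\|w_{r+1}-\hat w_r\|^2)^{1/2}\le\tfrac12(\E\|\hat u-w_r\|^2)^{1/2}+O(\tau)
\le\tfrac12\|\hat w_r-w_r\|+O(\tau).
\]
Squaring proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Each round of Algorithm~\ref{alg:weak} accesses its own batch through $K$ releases, each
$(\mu/\sqrt K)$-private. This proves privacy.

For accuracy, let $M(w)=\min_{v\in\cW}\{F(v)+\kappa\|v-w\|^2\}$. Taking for $v$ either $w$
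or a minimizer of $F$ shows that $0\le M-\min_{\cW}F\le\min\{D,\kappa D^2\}=\kappa D\omega$
on $\cW$. Taking $v=\hat w_r$ shows that
\[
M(w_{r+1})\le M(w_r)-\kappa\|w_r-\hat w_r\|^2+\kappa\|w_{r+1}-\hat w_r\|^2 .
\]
We apply Lemma~\ref{lem:halve} and sum over $r$ to get
\[
\E\|\prox(\bar w)-\bar w\|^2=\frac1N\sum_{r=1}^N\E\|w_r-\hat w_r\|^2
\le\frac{2D\omega}N+O(\tau^2)=O(\tau^2).
\]

It remains to count samples and evaluations. Put $X=\sqrt d/(\mu n)$, so that
$\tau^4\ge16\kappa D/n$ and $\tau^3\ge8\kappa DX$. The number of samples is
\[
Nm\le4\omega\Big(\frac D{\tau^4}+\frac{\kappa DXn}{\tau^3}\Big)\le\omega n\le n .
\]
The number of evaluations is $NmK\le2n\kappa\omega/\tau^2$. Now
$\kappa\omega=\min\{\kappa D,1\}$ is at most both $(\kappa D)^{1/2}$ and
$(\kappa D)^{2/3}$, so $NmK\le n\min\{\sqrt n,X^{-2/3}\}$. Finally,
$\kappa DX\le\tau^3\le\omega^3\le D$ gives $X\le1$, and hence
$X^{-2/3}\le1/X\le n\varepsilon/\sqrt d$.
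\end{proof}

\end{document}
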